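# Convergence of the periodic AOR method on the class of strictly diagonally dominant matrices is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence areas of the AOR and MAOR methods for strictly diagonally dominant (SDD) matrices are usually given by finitely many inequalities, as in Cvetković (J. Comput. Appl. Math. 103 (1999) 281–285). We consider the AOR method in which $m$ pairs of real parameters are repeated periodically, and the exact area of parameters for which it converges for all SDD matrices of all orders. For every sufficiently large fixed $m$, we prove that no algorithm decides whether a rational point lies in this area. Already for $m\ge 8$, the area cannot be described by finitely many polynomial inequalities. Both results also hold for H-matrices and for nonsingular M-matrices.

*AMS classification:* 65F10; 03D35

*Keywords:* Linear systems; Relaxation methods; Convergence area; Undecidability

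## 1. Introduction

Consider a linear system

$$A\mathbf x=\mathbf b, \tag{1}$$

where $A\in\mathbb C^{n,n}$ has a nonsingular diagonal part $D$. Write $D^{-1}A=I-B$ and $B=L+U$, with $L$ strictly lower and $U$ strictly upper triangular.

**Definition 1.** $A$ is an *SDD matrix* if $\|B\|_\infty<1$, and an *H-matrix* if $\rho(|B|)<1$. It is a *test matrix* if $A=I-qP$, where $0<q<1$ and $P$ is a permutation matrix with zero diagonal.

Test matrices are SDD M-matrices, and SDD matrices are H-matrices.

The AOR method for (1) is due to Hadjidimos [4], and its modified form, MAOR, to Hadjidimos, Psimarni and Yeyios [5]. The basic question about such a method is which parameters guarantee convergence on a given class of matrices. Successively wider sufficient conditions have been found; see [3] for AOR, and [12] followed by [2] for MAOR with two-cyclic SDD matrices. Sometimes this process ends with the exact area, as it did for the SSOR method and H-matrices [9].

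We show that it cannot always end. We let the AOR parameters vary periodically from sweep to sweep, a classical device for relaxation methods (see [14]). For a suitable fixed period, it is then undecidable whether given rational parameters yield convergence for all SDD matrices (Theorem 10). The reason is that the condition "a polynomial is nonnegative at all integer points" can be embedded affinely in the convergence area (Theorem 9). For period eight the area is already not semialgebraic (Theorem 8).

## 2. Periodic AOR method

Put $F=I-B$ and $R_\gamma=(I-\gamma L)^{-1}$. An AOR *sweep* with parameters $\omega,\gamma\in\mathbb R$ replaces $\mathbf x$ by $\mathbf x+\omega R_\gamma D^{-1}(\mathbf b-A\mathbf x)$. Its iteration matrix is

$$\mathscr L_{\omega,\gamma}=(I-\gamma L)^{-1}\big((1-\omega)I+(\omega-\gamma)L+\omega U\big)=I-\omega R_\gamma F .$$

We allow idle sweeps, with $\omega=0$. Given $p=(\omega_1,\gamma_1,\dots,\omega_m,\gamma_m)$, the *periodic AOR method* performs the corresponding $m$ sweeps repeatedly. It converges to the solution from every start vector exactly when $\rho(\mathscr M)<1$, where

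$$\mathscr M=\mathscr L_{\omega_m,\gamma_m}\cdots\mathscr L_{\omega_1,\gamma_1}.$$

**Definition 2.** The *convergence area* $\mathcal C_m$ is the set of $p\in\mathbb R^{2m}$ such that $\rho(\mathscr M)<1$ for all SDD matrices of all orders.

We shall prove $p\in\mathcal C_m$ and $p\notin\mathcal C_m$, respectively, in the following stronger forms:

**(C)** $\rho(\mathscr M)\le\rho(|B|)$ for every H-matrix.

**(D)** $\rho(\mathscr M)>1$ for some test matrix.

To treat all matrices at once, we regard sweeps as formal power series in noncommuting letters $L,U$. The *gaps* of the word $L^{a_0}UL^{a_1}\cdots UL^{a_j}$ are $a_0,\dots,a_j$, and its coefficient in a series $r$ is denoted by $r(a_0,\dots,a_j)$. A product $W=V_1\cdots V_s$ of sweeps $V_i=\mathscr L_{\omega_i,\gamma_i}$ can be written uniquely as

$$W=I-r_WF,\qquad r_W=\sum_{i=1}^s\omega_iV_1\cdots V_{i-1}R_{\gamma_i}. \tag{2}$$

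The words of $r_W$ contain fewer than $s$ letters $U$. When matrices are substituted, all these sums are finite because $L$ is nilpotent.

Let $G=\mathscr L_{1,1}=\sum_{a\ge0}L^aU$ be the Gauss–Seidel sweep. We shall use products of the form

$$\mathscr M=W_1G\,W_2G\cdots W_NG\,\mathscr L_{3/5,1}\,\mathscr L_{6/5,1}, \tag{3}$$

where $N\ge1$, each $W_\nu$ is a product of sweeps, and there are $m$ sweeps altogether.

A *gap sequence* is a periodic sequence $g=(g_i)_{i\in\mathbb Z}$ of nonnegative integers, with a chosen period $\ell$, not necessarily minimal. It determines the periodic sequences

$$\tau_{\nu j}(i)=r_{W_\nu}(g_i,\dots,g_{i+j}),\qquad \sigma=\sum_{\nu,j}(2j+1)\tau_{\nu j},\qquad e=\sum_{\nu,j}|\tau_{\nu j}|, \tag{4}$$

where $1\le\nu\le N$ and $0\le j<m$. Periodic sequences also act as multiplication operators. We put $(Sy)_i=y_{i+1}$ and $\Delta=S-I$.

A word that is empty or ends in $U$ factors uniquely into *blocks* $L^aU$. Send the block $L^aU$ to the operator $1_{\{g_i=a\}}S$. This defines an algebra homomorphism on series whose words consist of a bounded number of blocks. Let $M$ be the image of (3).

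**Lemma 3.** (a) *We have $M=T\Phi(S)$, where*

$$\Phi(z)=\frac{z^N(2+3z)(6z-1)}{25},\qquad T=I+\sum_{j\ge0}\tau_jS^j\Delta,\qquad \tau_j=\sum_\nu\tau_{\nu j}(\cdot+\nu-1)+\eta_j .$$

*Each $\eta_j$ is a signed sum of products of at least two shifts of the sequences $\tau_{\nu l}$. The numbers of terms and factors, and the shifts, are bounded in terms of $m$.*

(b) *If $g\not\equiv0$, there is a permutation matrix $P$ with zero diagonal such that every eigenvalue of $M$ on $\ell$-periodic sequences is an eigenvalue of $\mathscr M$ for $B=P$.*

**Proof.** (a) The image of $G$ is $S$, and $\mathscr L_{\omega,1}=(1-\omega)I+\omega G$. Since $FG=U(I-G)$, formula (2) gives $WG=G+r_WU(G-I)$. Hence the image of $W_\nu G$ is $T_\nu S$, where $T_\nu=I+\sum_j\tau_{\nu j}S^j\Delta$. Moving the factors $S$ to the right gives $T=\prod_\nu S^{\nu-1}T_\nu S^{1-\nu}$. Expanding this product proves (a).

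(b) Label the consecutive arcs of a directed cycle by the letters of $L^{g_0}U\cdots L^{g_{\ell-1}}U$. Both letters occur, so reversing the $L$-arcs gives an acyclic graph. We can therefore number the vertices so that $L$-arcs lead to smaller numbers and $U$-arcs to larger ones. Let $P$ be the adjacency matrix, and let $\mathbf u_i$ be the unit row vector of the vertex where the $i$th block begins, with $i$ taken modulo $\ell$.

Then $\mathbf u_iL^aU$ equals $\mathbf u_{i+1}$ if $a=g_i$, and is zero otherwise. Thus the span of the $\mathbf u_i$ is invariant under $\mathscr M$, which acts on it with the matrix of $M$. □

## 3. Convergence properties

Throughout this section, $C$ denotes positive constants depending only on $m$. A sum with no index is taken over one period. For $|\zeta|=1$, let $\mathcal H_\zeta$ be the space of complex sequences with $y_{i+\ell}=\zeta y_i$, with norm $\|y\|^2=\sum|y|^2$. The shift $S$ is unitary on it.

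Put $\alpha=6/25$. For $|z|=1$ we have $|1-\omega+\omega z|^2=1-\omega(1-\omega)|z-1|^2$, and so

$$|\Phi(z)|^2=1-\alpha^2|z-1|^4 . \tag{5}$$

There is no second order term in (5). The next lemma shows that $\sigma$ supplies one, so that even a very small $\sigma$ can decide convergence.

**Lemma 4.** *There are $\varepsilon_0,C_0>0$, depending only on $m$, with the following property. If $\|e\|_\infty\le\varepsilon_0$, there is an $\ell$-periodic weight $\pi$ with $\frac12\le\pi\le2$ such that, for all $\zeta$, all $y\in\mathcal H_\zeta$ and $v=\Delta y$,*

$$\Big|\sum\pi\big(|y|^2-|My|^2\big)-\alpha^2\|\Delta v\|^2-\sum\sigma|v|^2\Big|\le\frac{\alpha^2}{2}\|\Delta v\|^2+C_0\|ev\|^2. \tag{6}$$

**Proof.** For an $\ell$-periodic sequence $c$, put

$$[c]=\|cv\|+\|c\|_\infty\|\Delta v\|.$$

From $\|S^lv-v\|\le|l|\,\|\Delta v\|$ we get $[S^lc]\le(1+|l|)[c]$. For $j,l$ bounded in terms of $m$, we also get

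$$\Big|\sum c_i\big(v_{i+j}\bar v_{i+l}-|v_i|^2\big)\Big|\le C[c]\,\|\Delta v\|. \tag{7}$$

Moreover, $[cc']\le\|c'\|_\infty[c]$. Call $c$ *small* if $\|c\|_\infty\le C\|e\|_\infty$ and $[c]\le C[e]$. By Lemma 3(a), the $\tau_j$ are small.

*The weight.* By (5), the maximum principle and $\Phi'(1)=N+9/5$, the polynomial $Q(z)=(\Phi(z)-1)/(z-1)$ has no zero in $|z|\le1$. Thus the Taylor coefficients of $1/Q$ decay geometrically. We have

$$M=I+X\Delta,\qquad X=Q(S)+E,\qquad E=\sum_j\tau_jS^j\Phi(S)=\sum_jE_jS^j, \tag{8}$$

where the sequences $E_j$ are small. On $\mathcal H_1$ put $\Gamma=Q(S^{-1})^{-1}E^{\mathsf T}$. The geometric decay gives

$$\|\Gamma c\|_\infty\le C\|e\|_\infty\|c\|_\infty,\qquad [\Gamma c]\le C[e]\,\|c\|_\infty .$$

For sufficiently small $\varepsilon_0$, the series $\pi=\sum_{s\ge0}(-\Gamma)^s\mathbf 1$ therefore converges, $\pi-\mathbf 1$ is small, and $\frac12\le\pi\le2$. Since $X^{\mathsf T}\pi=Q(1)\mathbf 1$, we have $\sum\pi Mc=\sum\pi c$ for every $c\in\mathcal H_1$. In particular,

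$$\mathcal E:=\sum\pi\big(|y|^2-|My|^2\big)=\sum\pi\big(M|y|^2-|My|^2\big).$$

*The quadratic form.* Write $X=\sum_jX_jS^j$. For any sequence $y$,

$$\big(M|y|^2-|My|^2\big)_i=\sum_{j,l}c_{jl}(i)\,v_{i+j}\bar v_{i+l},\qquad c_{jl}=X_{\max(j,l)}-X_jX_l. \tag{9}$$

Indeed, neither side changes when a constant is added to $y$. We may thus assume $y_i=0$ and substitute $y_{i+j}=v_i+\dots+v_{i+j-1}$ in (8).

Let $c^0_{jl}$ be the constants obtained in (9) when $T=I$. Their contribution over one period is $\|y\|^2-\|\Phi(S)y\|^2$, which equals $\alpha^2\|\Delta v\|^2$ by (5).

Taking $y_i=i$ in (9) shows that $\sum_{j,l}c_{jl}(i)$ is the variance of row $i$ of $M$, viewed as a signed measure of mass one. This row is the convolution of row $i$ of $T$ with the coefficients of $\Phi$. Variances add under convolution, and that of $\Phi$ is $\frac35\cdot\frac25-\frac65\cdot\frac15=0$. Hence

$$\sum_{j,l}c^0_{jl}=0,\qquad \sum_{j,l}c_{jl}=\theta:=\sum_j(2j+1)\tau_j-\Big(\sum_j\tau_j\Big)^2 .$$

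Applying (7) to the small sequences $\pi c_{jl}-c^0_{jl}$, we obtain

$$\Big|\mathcal E-\alpha^2\|\Delta v\|^2-\sum\pi\theta|v|^2\Big|\le C[e]\,\|\Delta v\| .$$

By Lemma 3(a), $\pi\theta$ differs from $\sum_{\nu,j}(2j+1)\tau_{\nu j}(\cdot+\nu-1)$ by boundedly many products of two small sequences. Each contributes at most $C[e]^2$, by the Cauchy–Schwarz inequality. Removing the shifts by $\nu-1$ costs at most $C[e]\|\Delta v\|$, by (7). So the left side of (6) is at most

$$C\big([e]\,\|\Delta v\|+[e]^2\big)\le\frac{\alpha^2}4\|\Delta v\|^2+C\|ev\|^2+C\varepsilon_0^2\|\Delta v\|^2 .$$

This gives (6) for sufficiently small $\varepsilon_0$. □

**Lemma 5.** *There are $\varepsilon_1,C_1>0$, depending only on $m$, such that the following hold for the product* (3).

(a) *Suppose that every gap sequence satisfies $\|e\|_\infty\le\varepsilon_1$ and*

$$\sum(\sigma-C_1e^2)|v|^2\ge-\frac{\alpha^2}2\|\Delta v\|^2\qquad\text{for all }v\in\mathcal H_1. \tag{10}$$

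*Then* (C) *holds.*

(b) *Suppose that some gap sequence $g\not\equiv0$ satisfies $\|e\|_\infty\le\varepsilon_1$ and $\sum(\sigma+C_1e^2)<0$. Then* (D) *holds.*

**Proof.** We take $\varepsilon_1\le\varepsilon_0$ and $C_1\ge C_0$.

(a) By (6) and (10), $M$ does not increase $\sum\pi|y|^2$ on $\mathcal H_1$. Hence $\|M^s\|\le2$ there, for all $s$ and all gap sequences.

Every word of $\mathscr M^s$ has the form $L^{a_0}U\cdots L^{a_{j-1}}U$ with $s\le j\le sm$. Choose a gap sequence of period $\ell>sm$ with $g_i=a_i$ for $0\le i<j$. The coefficient of the word is then the $(0,j)$ entry of $M^s$ on $\mathcal H_1$, so its modulus is at most $2$. For an H-matrix it follows that, entrywise,

$$|\mathscr M^s|\le2\sum_{l\ge s}(|L|+|U|)^l=2|B|^s(I-|B|)^{-1}.$$

Taking norms and $s$th roots proves (C).

(b) For sufficiently small $\varepsilon_1$, the operator $X$ in (8) is invertible on every $\mathcal H_\zeta$, with $\|X^{-1}\|\le C$. Put

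$$\Psi(v)=\tfrac32\alpha^2\|\Delta v\|^2+\sum\sigma|v|^2+C_0\|ev\|^2,\qquad w=Q(1)X^{-1}\mathbf 1=\mathbf 1-X^{-1}E\mathbf 1 .$$

Then $\|w-\mathbf 1\|\le C\|e\|$. Since $|\sigma|\le Ce$, this gives $\Psi(w)\le\sum\sigma+C\|e\|^2$. We take $C_1$ at least as large as this constant, so that $\Psi(w)<0$.

Identify each $\mathcal H_\zeta$ with $\mathbb C^\ell$. All operators, and $\Psi$, then depend continuously on $\zeta$. On $\mathcal H_1$, the kernel of $M-I=X\Delta$ consists of the constants. Hence, along a sequence of roots of unity $\zeta\ne1$ tending to $1$, there are eigenpairs $My=\lambda y$ in $\mathcal H_\zeta$ with $\lambda\to1$ and $y\to\mathbf 1$.

Here $v=\Delta y\neq0$ and $Xv=(\lambda-1)y$. Therefore $\lambda\ne1$ and $Q(1)v/(\lambda-1)\to w$. By (6), eventually

$$(1-|\lambda|^2)\sum\pi|y|^2\le\Psi(v)<0,$$

so $|\lambda|>1$. As $\zeta$ is a root of unity, $y$ is periodic with period a multiple of $\ell$. Lemma 3(b), applied with this period, gives $\rho(\mathscr M)>1$ for $B=P$. By continuity the same holds for $B=qP$ with $q<1$ close to $1$. □

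### 3.1. Products of sweeps with prescribed coefficients

We next arrange for $\sigma$ to contain the values of a given polynomial. Fix $k,d\ge1$, and let $\mathcal P$ be the space of real polynomials in $k$ variables of degree at most $d$. For a rational $t\in(0,\frac12]$, put

$$\mu=(k+1)(d+1),\qquad h=k+\mu^2,\qquad K=2h+1,\qquad \beta=t^{k+2}.$$

For $0<a<1$ we use the sweep

$$Z_a=\mathscr L_{-a/(1-a),\,0}=\frac{I-aB}{1-a}.$$

Let $Y$ run through all products of at most $h$ factors $\mathscr L_{t,0}$ and $\mathscr L_{t,t}$, including the empty product. Then $\tilde Y=FYF^{-1}$ is the corresponding product of factors $I-tF$ and $I-tFR_t$.

**Lemma 6.** *There are linear forms $\xi_Y$ on $\mathcal P$, with rational coefficients, such that $\Theta_f=\sum_Y\xi_Y(f)\tilde Y$ satisfies*

$$\Theta_f(a_0,\dots,a_j)=\begin{cases}t^{a_0+\dots+a_k}f(a_1-a_0,\dots,a_k-a_0),&j=k,\\ 0,&j\ne k,\end{cases} \tag{11}$$

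*whenever all $a_i>h$.*

**Proof.** By linearity we may assume that $f$ is a monomial. Write $R=R_t$, and let $\Theta$ be the series whose coefficients are given by (11) for all words. Since $R^b=\sum_a\binom{a+b-1}{b-1}t^aL^a$, the series $\Theta$ is a rational linear combination of products

$$R^{b_0}UR^{b_1}\cdots UR^{b_k},\qquad 1\le b_i\le d+1.$$

Put $z=I-tB=R^{-1}-tU$. As $UR=(I-zR)/t$, we can write $\Theta$ as a combination of monomials with at most $k$ factors $z$ and at most $\mu$ factors $R$.

In these monomials replace each $R$ by $(I-Z_t^\mu)R$, and call the result $\Theta_f$. Since $I-Z_t^\mu$ is a polynomial of degree $\mu$ in $F$ without constant term, $\Theta_f$ is a noncommutative polynomial of degree at most $h$ in $F$ and $FR$. It is therefore a rational linear combination of the $\tilde Y$.

The difference $\Theta_f-\Theta$ is a combination of monomials with between $\mu$ and $h$ factors $z$ and at most $\mu$ factors $R$. Substituting $z=R^{-1}-tU$ expands these into terms

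$$R^{-c_0}UR^{-c_1}\cdots UR^{-c_j},\qquad c_i\in\mathbb Z,\quad c_i\le h,\quad j+c_0+\dots+c_j\ge0.$$

The last inequality forces some $c_i\ge0$. Then $R^{-c_i}$ is a polynomial in $L$ of degree at most $h$, so every word of the term has a gap at most $h$. □

**Lemma 7.** *Let $W=Z_t^h\,\mathscr L_{c,\beta}\,Z_\beta\,Y$ with $c\in\mathbb R$, and put*

$$\kappa=-\frac{\beta}{1-\beta}\Big(\frac{1-t/\beta}{1-t}\Big)^h\ne0 .$$

*Then $r_W$ and $\kappa c\,R_\beta U\tilde Y$ have the same coefficient at every word whose first gap exceeds $K$.*

**Proof.** Write $\equiv$ for agreement at these words. Since $F$ commutes with $Z_\beta$, and $(1-\beta)R_\beta Z_\beta=I-\beta R_\beta U$, we have

$$r_W=r_{Z_t^hZ_\beta Y}+\frac c{1-\beta}Z_t^h\tilde Y-\frac{c\beta}{1-\beta}Z_t^hR_\beta U\tilde Y. \tag{12}$$

Expand the first two terms in $L$, $U$ and $R_t$, using (2) for the first. In each summand consider the part before the first $U$, or the whole summand if there is no $U$. This part is either a polynomial in $L$ of degree less than $h$, or $(I-tL)^hR_t^b$, with $0\le b\le h$, times a polynomial of degree at most $h+1$. In both cases it is a polynomial of degree at most $K$. So the first two terms of (12) are $\equiv0$.

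In the third term, any $U$ taken from $Z_t^h$ makes the first gap less than $h$. We may thus replace $Z_t^h$ by $\psi(L)$, where $\psi(s)=((1-ts)/(1-t))^h$. Finally, $(\psi(L)-\psi(1/\beta)I)R_\beta$ is a polynomial of degree less than $h$, so $\psi(L)$ may be replaced by $\psi(1/\beta)$. □

### 3.2. SDD matrices

A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities with real coefficients. Our first theorem needs only Lemma 5.

**Theorem 8.** *For $m\ge8$, the area $\mathcal C_m$ is not semialgebraic.*

**Proof.** Since idle sweeps can be added, it suffices to take $m=8$. Fix $\varepsilon>0$ with $6\varepsilon<\min\{\varepsilon_1,1/(35C_1)\}$. For $0<s<1$, use (3) with $N=3$ and

$$W_1=\mathscr L_{\varepsilon,\,1/16},\qquad W_2=\mathscr L_{-3\varepsilon s,\,1/4},\qquad W_3=\mathscr L_{2\varepsilon s^2,\,1}.$$

With $x_i=4^{-g_i}/s$, formula (4) gives

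$$0<e_i\le6\varepsilon,\qquad \frac{\sigma_i}{e_i}=\frac{(x_i-1)(x_i-2)}{(x_i+1)(x_i+2)} .$$

Let $l\ge1$ be an integer. If $s=4^{-l}/3$, then every $x_i$ is at least $3$ or at most $3/4$. Hence $\sigma\ge\frac5{77}e\ge C_1e^2$, and (C) holds. If $s=2\cdot4^{-l}/3$, the sequence $g\equiv l$ has $\sigma=-e/35$, and (D) holds.

The parameters are polynomials in $s$, and the set of $s$ for which they lie in $\mathcal C_8$ has infinitely many components. This is impossible if $\mathcal C_8$ is semialgebraic. □

For $f\in\mathcal P$, let $|f|$ be the largest modulus of its coefficients.

**Theorem 9.** *For all $k,d\ge1$ there are an integer $m$ and an affine map $p:\mathcal P\to\mathbb R^{2m}$ with rational coefficients such that, for $|f|\le1$,*

$$p(f)\in\mathcal C_m\iff f(x)\ge0\ \text{ for all }x\in\mathbb Z^k .$$

*More precisely, $p(f)$ satisfies* (C) *if $f\ge0$ on $\mathbb Z^k$, and* (D) *otherwise.*

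**Proof.** We shall choose positive rationals $\delta<1$, $t\le\frac12$ and $\varepsilon$, in this order and independently of $f$. As the factors $W_\nu$ in (3), in any fixed order, take

$$\mathscr L_{\delta,0}^{\,K+1},\qquad \mathscr L_{\delta,\beta^2},\qquad W_Y=Z_t^h\,\mathscr L_{c_Y,\beta}\,Z_\beta\,Y\quad\text{for every }Y,$$

where $c_Y=\varepsilon\xi_Y(f)/\kappa$. The number $m$ of sweeps depends only on $k$ and $d$, and the parameters are affine in $f$. Once $t$ is chosen, we take $\varepsilon$ so small that $|c_Y|\le t$ and $|\kappa c_Y|\le t$ whenever $|f|\le1$.

Let $g$ be a gap sequence. Put $\chi_i=1$ if $g_i\le K$ and $\chi_i=0$ otherwise, and let $\chi_i^*=\chi_i+\dots+\chi_{i+m}$. Split $\sigma=\sigma'+\sigma''$ and $e=e'+e''$, where one prime refers to the first two factors and two primes to the $W_Y$.

The series (2) of the first two factors are

$$\delta\sum_{s=0}^K\big((1-\delta)I+\delta B\big)^s\qquad\text{and}\qquad\delta R_{\beta^2}.$$

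Their coefficients are nonnegative, so

$$\sigma'\ge e',\qquad \delta^{K+1}\chi_i+\delta\beta^{2g_i}\le e_i'\le C\delta. \tag{13}$$

If $\chi_i=0$, then $\sigma_i'=e_i'=\delta\beta^{2g_i}$.

Every sweep in $W_Y$ has $|\omega|\le2t$ and $0\le\gamma\le\frac12$. The sum of the moduli of the coefficients of a series is submultiplicative. Hence the coefficients of $r_{W_Y}$ and $\tilde Y$ are bounded in modulus by $Ct$ and $C$, respectively. Together with Lemma 7, this gives

$$e_i''\le Ct\,(\chi_i+\beta^{g_i}). \tag{14}$$

If $\chi_i^*=0$, Lemmas 6 and 7 give exactly

$$\sigma_i''=(2k+3)\,\varepsilon\,\beta^{g_i}\,t^{g_{i+1}+\dots+g_{i+k+1}}\,f(g_{i+2}-g_{i+1},\dots,g_{i+k+1}-g_{i+1}). \tag{15}$$

By (13), we can fix $\delta$ so that always $e'\le\min\{\varepsilon_1/2,1/(4C_1)\}$. By (14), we then have $\|e\|_\infty\le\varepsilon_1$ for all sufficiently small $t$.

*Suppose that $f\ge0$ on $\mathbb Z^k$.* Then (14) and (15) imply $\sigma''\ge-Ct\chi^*$. Using (13) and $e^2\le2e'^2+2e''^2$, we get

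$$\sigma_i-C_1e_i^2\ge\tfrac12\delta^{K+1}\chi_i+\big(\tfrac12\delta-Ct^2\big)\beta^{2g_i}-Ct\chi_i^* .$$

For $v\in\mathcal H_1$, the inequality $|v_i|^2\le2|v_{i+l}|^2+2|v_{i+l}-v_i|^2$ gives

$$\sum\chi^*|v|^2\le C\Big(\sum\chi|v|^2+\|\Delta v\|^2\Big).$$

Thus (10) holds as soon as $t$ is below a bound depending only on $m$ and $\delta$. We fix such a $t$. Lemma 5(a) yields (C).

*Suppose that $f(x)<0$ for some $x\in\mathbb Z^k$.* Take the gap sequence of period $k+3$ with

$$(g_0,\dots,g_{k+2})=(s,\ s,\ s+x_1,\ \dots,\ s+x_k,\ s^2),$$

and let the integer $s$ tend to infinity, with everything else fixed. For large $s$ we have $\chi\equiv0$, so $\sum\sigma'$ and $\sum e^2$ are $O(\beta^{2s})$. For every index of the period other than $i=0$, the gaps in (15) include $s^2$. Consequently,

$$\sum(\sigma+C_1e^2)=(2k+3)\,\varepsilon\,t^{x_1+\dots+x_k}f(x)\,(\beta t^{k+1})^s+O(\beta^{2s})+O\big(s^{2d}t^{s^2}\big).$$

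Since $\beta<t^{k+1}$, this is negative for large $s$. Lemma 5(b) yields (D). □

For the main result we use two classical theorems.

* The Davis–Putnam–Robinson–Matiyasevich theorem [8]: every recursively enumerable subset of $\mathbb N$ has the form $\{a: J(a,x)=0\text{ for some }x\in\mathbb Z^k\}$, for some $k$ and some integer polynomial $J$.
* Tarski's theorem [13]: quantifiers can be eliminated effectively from first-order formulas over the ordered field $\mathbb R$.

**Theorem 10.** *There is an integer $m_0$ such that, for each fixed $m\ge m_0$, no algorithm decides whether a given $p\in\mathbb Q^{2m}$ makes the periodic AOR method converge for all SDD matrices.*

*This statement and Theorem 8 remain true if the SDD matrices are replaced by any class of H-matrices containing all test matrices.*

**Proof.** Let $J$ represent the halting set, and let $d\geq 1$ bound the degree of $J^2$ in $x$. Apply Theorem 9 to these $k,d$, and call the resulting number of sweeps $m_0$. For $a\in\mathbb N$, put

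$$f_a=\frac{J(a,\cdot)^2-1}{\max\{1,\,|J(a,\cdot)^2-1|\}} .$$

The rational vector $p(f_a)$ is computable from $a$. Since $J$ takes integer values, $f_a\ge0$ on $\mathbb Z^k$ exactly when $a$ is outside the halting set. An algorithm for $\mathcal C_{m_0}$ would therefore solve the halting problem. For $m>m_0$, add idle sweeps.

The last assertion holds because every parameter vector whose convergence was decided here or in Theorem 8 satisfies (C) or (D). □

**Corollary 11.** *Let $m\ge m_0$. For rational $p\notin\mathcal C_m$, the least order of an SDD matrix with $\rho(\mathscr M)\ge1$ is not bounded by any computable function of $p$.*

**Proof.** By Tarski's theorem, convergence for all SDD matrices of a given order is decidable. A computable bound on the order would contradict Theorem 10. □

**Comments and remarks.** We first compare these results with the two-cyclic setting of [2, 5, 12], where

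$$B=\begin{bmatrix}0&B_1\\B_2&0\end{bmatrix}.$$

There a standard reduction shows that the situation is the opposite, for any product of $m$ MAOR sweeps. After adding uncoupled unknowns, we may assume that $B_1,B_2$ are square. The periodic Schur decomposition gives unitary $Q_1,Q_2$ such that $Q_1^*B_1Q_2$ and $Q_2^*B_2Q_1$ are upper triangular. The spectrum of the product of sweeps is then the union of its spectra for systems of order two. Each of these depends only on one eigenvalue of $B_1B_2$, of modulus at most $\|B_1\|_\infty\|B_2\|_\infty$. It therefore suffices to test complex matrices of order two, and by Tarski's theorem the exact area is semialgebraic and decidable for every $m$. Theorems 8 and 10 show that both properties are lost without the two-cyclic assumption, even when the two relaxation factors of each MAOR sweep coincide.

Criteria such as Theorem 3 of [2] also involve dominance constants. This does not remove the obstruction. For $m\ge8$, consider the pairs $(p,q)$ with $0\le q<1$ such that the method converges whenever $\|B\|_\infty\le q$. They do not form a semialgebraic set, since otherwise eliminating the quantifier "for all $q$" would make $\mathcal C_m$ semialgebraic. Hence every sufficient condition given by finitely many polynomial inequalities in $p$ and $q$ can be strictly improved.

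The closest earlier results known to us concern arbitrary products of given matrices. Kozyakin [6] showed that their stability is not a semialgebraic property, and Blondel and Tsitsiklis [1] that their boundedness is undecidable. In those problems the matrices are the input and can be designed freely. Here the input consists only of the scalar parameters of a classical method, and convergence for any one rational matrix is decidable. Two ingredients of our proof are borrowed. Encoding Diophantine equations in the coefficients of noncommutative rational series is a standard idea [10]. Up to a shift, $\Phi$ is the Lax–Wendroff scheme [7] with Courant number $4/5$. For a recent use of Hilbert's tenth problem in nonlinear stability, see [11].

Our parameters satisfy $0\le\gamma_s\le1$, but some of the $\omega_s$ are small and negative, as the definition in [2] permits. Idle sweeps can be deleted, so undecidability also holds for lists of at most $m_0$ sweeps with all $\omega_s\ne0$. The value of $m_0$ given by the proof is very large, and we have not tried to reduce it. We make no claim for pure SOR sweeps ($\gamma_s=\omega_s$), for symmetric matrices, or for a single fixed dominance constant $q<1$.
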